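# Demand Splitting Under Competition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two firms post menus to a unit-demand agent who may divide her demand between them. Ho (2026) argues that such splitting is fragile in equilibrium, so that little is lost by assuming exclusive contracts. We show how far this conclusion can be taken. For every $K$ and $\varepsilon>0$, we construct an open set of markets with independent, density-regular and Myerson-regular valuations on a sufficiently wide support. Each has an equilibrium in which both firms have $2K$ active contracts and the agent buys half a unit from each firm with probability above $1-\varepsilon$. The set includes markets with identical firms. The equilibrium stacks several equilibria of the price game, and a duality argument rules out deviations to arbitrary menus. If instead the agent is obliged to buy a full unit, splitting has probability zero in every pure equilibrium, provided only that the difference between her valuations is bounded and atomless.

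## 1 Introduction

Models of price competition usually assume that each consumer buys from a single firm. When goods are divisible, this assumption needs a justification, because firms could offer partial quantities and consumers could combine them.

Ho (2026) proposes such a justification. In his model, an agent has independent private valuations for the goods of competing firms, and firms post menus of quantities and transfers. Under exclusive contracting, posted prices are best responses if each density is **density-regular**, meaning that $2f+\theta f'>0$. Ho then lets the agent split her demand between two firms. He derives conditions on the difference between her valuations that exclude splitting, and he argues that equilibria with splitting do not survive perturbations of the distribution.

Our main result is a counterexample to this argument that is robust and can be made arbitrarily complex. On a $C^1$-open set of density-regular markets, there are equilibria with any prescribed number of active contracts in which the agent splits her demand with probability close to one. The densities are close to a truncated Pareto density with a wide support. The splitting equilibria coexist with posted-price equilibria.

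The construction rests on one observation: the first units that one firm sells compete with the last units of its rival. If valuations have a heavy tail, a firm answers a high price by serving the mass market, and it answers a low price by retreating to its most eager customers. Each firm can therefore sell its first half-unit cheaply and its second at a premium. The two half-units then host two different equilibria of the price game. We call this a **stack**.

The difficulty is to show that no other menu does better. A deviating firm faces a two-dimensional screening problem, in which it can offer quantity discounts or quantities that leave part of the demand unserved. We solve this problem under explicit conditions on the firm's best response in prices.

Our second result goes in the opposite direction. Ho obtains his conditions after requiring the agent to buy a full unit. Under that requirement, we show that they can be dropped. Splitting occurs in no pure equilibrium if the difference in valuations is bounded and atomless, whatever the correlation between them. The option to leave demand unserved is thus essential to our example, although the agent exercises it with probability below $\varepsilon$.

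### 1.1 Related Literature

The closest paper is Ho (2026), whose model and terminology we use. For exclusive contracts, the optimality of a posted price under weak density-regularity appears earlier in Gonczarowski et al. (2021), who treat the rival's offer as an independent outside option. Lucier and Saxena (2025) and Babaioff et al. (2026) study sellers who compete in lotteries for a buyer who can visit both. Their gains from menus rely on one seller committing first. Our firms move simultaneously.

Split purchases are familiar from share auctions and procurement (Wilson, 1979; Anton and Yao, 1989), where bids that are never accepted support the split. In our equilibria every contract is selected by some types. Hoernig and Valletti (2011) and Calzolari and Denicolò (2013) study tariff competition for buyers who value variety. Our agent has linear utility and almost never mixes goods at posted prices.

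The price game is that of Perloff and Salop (1985) with an outside option. Chen and Riordan (2008) show that competition can raise prices in this game, and the same force makes our best responses decreasing.

Treating each increment of quantity as a separate market is the demand-profile method of Wilson (1993), which can fail with multidimensional types. We validate it by integrating by parts along curves, following McAfee and McMillan (1988), Rochet and Choné (1998), and Haghpanah and Hartline (2021). The new ingredient is to generate the curves from the best response in prices.

Section 2 sets up the game. Section 3 constructs the splitting equilibria, Section 4 treats the agent who must buy a full unit, and Section 5 concludes.

## 2 Model

The valuations $\theta_1,\theta_2$ are independent. Each has a strictly positive, continuously differentiable density $f_i$ on $[0,\bar\theta]$, with distribution function $F_i$. Let
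$$S_i=1-F_i,\qquad \psi_i(\theta)=2f_i(\theta)+\theta f_i'(\theta).$$
The density is density-regular if $\psi_i>0$ and **weakly density-regular** if $\psi_i\ge0$. It is **Myerson-regular** if $\theta-S_i/f_i$ has a positive derivative.

A **menu** $M_i$ is a compact set of contracts $(q_i,t_i)\in[0,1]\times\mathbb R_{\ge0}$ that contains $(0,0)$. The firms post menus simultaneously, and the agent obtains
$$U(\theta_1,\theta_2)=\max\{\theta_1q_1+\theta_2q_2-t_1-t_2:\ (q_i,t_i)\in M_i,\ q_1+q_2\le1\}.$$
Firm $i$ earns $ER_i=\mathbb E[t_i]$. We call this the **non-exclusive game** and study its pure equilibria. Ho caps the number of contracts in a menu. We allow deviations to all menus, so our equilibria remain equilibria under any cap that accommodates them.

The function $U$ is convex, with gradient $(q_1,q_2)$ almost everywhere, so tie-breaking does not affect revenue. We write $U_i(\theta_i)=\max_{M_i}(\theta_iq_i-t_i)$ for the utility from firm $i$ alone. A contract is **active** if it is chosen with positive probability. The agent **splits** if $q_1>0$ and $q_2>0$.

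In the **price game**, firm 1 offers one unit at a price $p$ and firm 2 offers one unit at a price $r$. Put
$$y=p+(\theta_2-r)_+,\qquad L=\bar\theta-\max\{p,r\},\qquad w(c)=f_1(p+c)f_2(r+c).$$
Firm 1 earns $p\,\mathbb E[S_1(y)]$. For $p<\bar\theta$, the derivative of this revenue in $p$ is
$$m(p,r)=\int_0^{r+L}\big[S_1(y)-pf_1(y)\big]f_2(\theta_2)\,d\theta_2. \tag{1}$$
We use the same formula at $p=\bar\theta$. Objects for firm 2 are defined symmetrically, and we add firm subscripts when needed.

**Definition 2.1.** Take prices $p^1<\dots<p^K$ and $r^1>\dots>r^K$, and positive sizes $x_1,\dots,x_K$ that sum to one. Their **stack** is the profile
$$M_1=\Big\{\Big(\sum_{k\le j}x_k,\ \sum_{k\le j}x_kp^k\Big)\Big\}_{j=0}^{K},\qquad M_2=\Big\{\Big(\sum_{k>j}x_k,\ \sum_{k>j}x_kr^k\Big)\Big\}_{j=0}^{K}.$$

A stack divides the unit demand into $K$ **slices**, and any feasible pair of contracts assigns disjoint sets of slices to the firms. Suppose the agent chooses on each slice $k$ the best of $\theta_1-p^k$, $\theta_2-r^k$ and $0$. Then firm 1 receives an initial segment of slices and firm 2 a final segment. This choice is feasible, and hence optimal.

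## 3 Main Result

**Theorem 3.1.** *For every integer $K\ge1$ and every $\varepsilon\in(0,1)$, there exist $\bar\theta$ and a nonempty $C^1$-open set $\mathcal O$ of pairs of density-regular, Myerson-regular densities on $[0,\bar\theta]$ with the following properties.*

1. *For each pair in $\mathcal O$, the price game has $2K$ equilibria whose stack, with any positive sizes, is an equilibrium of the non-exclusive game. Each firm has $2K$ active contracts of positive quantity.*
2. *In these stacks the agent splits with probability above $1-\varepsilon$. With equal sizes, she buys exactly half a unit from each firm with probability above $1-\varepsilon$.*
3. *The set $\mathcal O$ contains pairs with $f_1=f_2$. For these pairs, the equal-size stack can be chosen so that both firms post the same menu. Their price game has exactly one symmetric equilibrium, and in it the agent buys with probability below $\varepsilon$.*

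Part 3 shows that assuming exclusivity can change the symmetric prediction from nearly universal trade to nearly none.

The theorem also bears on exclusive contracting. A firm facing a posted price solves the same problem with or without exclusivity, so by Theorem 3.2 below the $2K$ price equilibria are equilibria of the exclusive menu game. Ho's Proposition 3.1 asserts uniqueness under density-regularity and log-concavity. Without log-concavity, the number of equilibria has no bound, even for identical firms.

### 3.1 Characterization of the Best Response

For a price pair $(p,r)$ and a number $\sigma$, define
$$g(z)=-z\,\frac{f_2'(r+z)}{f_2(r+z)}-\frac{\psi_1(p+z)}{f_1(p+z)},\qquad \nu(c)=\sigma\psi_1(p)F_2(r)+\int_0^c\big(\sigma-g(z)\big)w(z)\,dz. \tag{2}$$

**Definition 3.1.** Firm 1 satisfies the **substitution conditions** on a compact interval $I\subset(0,\bar\theta)$ if the following hold.

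- **(S1)** For each $r\in I$, there is $B(r)\in(0,\bar\theta)$ such that $m(\cdot,r)$ is positive on $[0,B(r))$ and negative on $(B(r),\bar\theta)$.
- **(S2)** The function $B$ is continuous, strictly decreasing, and differentiable except at finitely many points.
- **(S3)** Wherever $B$ is differentiable, $\nu\ge0$ on $[0,L]$ for $p=B(r)$ and $\sigma=B'(r)/(B'(r)-1)$.

The first two conditions say that revenue is single-peaked in price and that prices are strategic substitutes. The third will imply that the firm gains nothing by leaving demand unserved.

**Theorem 3.2.** *Let $f_1$ be weakly density-regular, and let firm 1 satisfy the substitution conditions on $I$. In any stack with $r^k\in I$ and $p^k=B(r^k)$ for all $k$, firm 1's menu is a best response among all menus.*

### 3.2 Proof of Theorem 3.2 and the Role of the Substitution Conditions

Fix firm 2's stacked menu, and let firm 1 post an arbitrary menu. We write its revenue as an integral of three terms and show that the stacked menu maximizes each of them.

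**Step 1: A path of price pairs.** Start at $(0,r^1)$ and raise $p$ to $p^1$. Follow the graph of $B$ to $(p^K,r^K)$, and then raise $p$ to $\bar\theta$. Index this path by $\Delta=p-r\in[-r^1,\bar\theta-r^K]$.

The functions $p(\Delta)$ and $-r(\Delta)$ are non-decreasing and 1-Lipschitz. Let $\sigma=p'(\Delta)$. It equals $1$ on the first and last legs and $B'/(B'-1)$ on the middle leg. By (S1), $\mu(\Delta)=m(p(\Delta),r(\Delta))$ is nonnegative on the first leg, zero on the middle leg, and nonpositive on the last.

For each $\Delta$, consider the curve
$$\theta_1=y(\Delta,\theta_2)=\max\{p,\theta_2+\Delta\},\qquad 0\le\theta_2\le r+L.$$
It consists of a vertical segment $\{p\}\times[0,r]$ and a diagonal segment $\{(p+c,r+c):0\le c\le L\}$. Let $\omega=-\partial_\Delta[S_1(y)-pf_1(y)]$. Then $\omega=\sigma\psi_1(p)$ on the vertical segment and $\omega=(1+\sigma)f_1(y)+pf_1'(y)$ on the diagonal. Define
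$$\Lambda(c)=\int_0^{r+c}\omega f_2\,d\theta_2,\qquad \beta=p\,w(L)\,\mathbf 1\{p>r\}.$$
We have
$$\nu(c)=\Lambda(c)+c\,w(c),\qquad \mu'(\Delta)=\beta-\Lambda(L). \tag{3}$$
The two sides of the first identity agree at $c=0$ and have the same derivative. The second identity follows by differentiating (1).

Weak density-regularity gives
$$2f_1(p+c)+pf_1'(p+c)=\frac{p\,\psi_1(p+c)+2c\,f_1(p+c)}{p+c}\ge0. \tag{4}$$
Hence $\omega\ge0$ on the outer legs. Together with (S3), this shows that $\nu\ge0$ for almost every $\Delta$.

**Step 2: The agent's rent.** Let $u=U-U_2\ge0$. For the pair of contracts that the agent chooses, let $C=U_2(\theta_2)-(\theta_2q_2-t_2)\ge0$. Then
$$t_1=\theta_1q_1-C-u.$$
Write $\hat q_2=U_2'(\theta_2)$ for her demand from firm 2 alone. Almost everywhere $q_2\le\hat q_2$, since otherwise switching to $\hat q_2$ would be feasible and better. Thus
$$\partial_1u=q_1\in[0,1],\qquad \partial_2u=q_2-\hat q_2\le0.$$

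Two regions are simple. If $\theta_2\le r^K$, then $u=U_1(\theta_1)$. If $\theta_1\le\theta_2-r^1$, then $C\ge(1-q_2)(\theta_2-r^1)\ge\theta_1q_1$, because firm 2's marginal prices are at most $r^1$. In that case $u=t_1=0$.

**Step 3: A revenue identity.** Fix $\theta_2$. As $\Delta$ runs from $-r^1$ to $\bar\Delta(\theta_2)=\bar\theta-\max\{\theta_2,r^K\}$, the value $y$ rises from $(\theta_2-r^1)_+$ to $\bar\theta$. By Step 2, lower values of $\theta_1$ pay nothing. Evaluating at $\theta_1=y$, we have
$$\partial_\Delta\big[pf_1u\big]=(pq_1-u)f_1\,\partial_\Delta y+u\omega.$$
Since $p=0$ at the start of the path, the substitution $\theta_1=y$ gives
$$\int_0^{\bar\theta}t_1f_1\,d\theta_1=\int_{-r^1}^{\bar\Delta(\theta_2)}\Big\{\big[(y-p)q_1-C\big]f_1\,\partial_\Delta y-u\omega\Big\}d\Delta+p\big(\bar\Delta(\theta_2)\big)f_1(\bar\theta)u(\bar\theta,\theta_2). \tag{5}$$

We integrate (5) against $f_2$ and exchange the order of integration. Let $\bar u(\Delta)=u(p+L,r+L)$ be the rent at the upper end of the curve, and let $\Delta^*=\bar\theta-r^K$. The last term of (5) contributes
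$$\int\beta\,\bar u\,d\Delta-\mu(\Delta^*)\,\bar u(\Delta^*).$$
Here the integral comes from $\theta_2>r^K$. The other term comes from $\theta_2\le r^K$, using $\mu(\Delta^*)=-\bar\theta f_1(\bar\theta)F_2(r^K)$.

For almost every $\Delta$, integration by parts along the diagonal gives
$$-\int_0^{r+L}u\omega f_2\,d\theta_2=-\sigma\psi_1(p)\int_0^r\big[u(p,\theta_2)-u(p,r)\big]f_2\,d\theta_2-\Lambda(L)\bar u+\int_0^L\Lambda(c)\,(q_1+q_2-\hat q_2)\,dc.$$
By (3), the terms in $\bar u$ add up to $\int\mu'\bar u\,d\Delta-\mu(\Delta^*)\bar u(\Delta^*)$. This equals $-\int\mu\bar u'\,d\Delta$, because $\bar u(-r^1)=0$ by Step 2.

Finally, on the diagonal,
$$cq_1-C=c(q_1+q_2)+(rq_2-t_2)-U_2(r+c).$$
Collecting terms and using (3), we obtain
$$ER_1=\text{const}+\int\big\{V(\Delta)+D(\Delta)-\mu(\Delta)\bar u'(\Delta)\big\}\,d\Delta, \tag{6}$$
where the constant does not depend on firm 1's menu and
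$$V=-\sigma\int_0^r\Big[f_1(p)\,C(p,\theta_2)+\psi_1(p)\big(u(p,\theta_2)-u(p,r)\big)\Big]f_2\,d\theta_2,$$
$$D=\int_0^L\Big[\nu(c)\,(q_1+q_2)+w(c)\,(rq_2-t_2)\Big]dc.$$

**Step 4: The stack maximizes each term.** Put $\Delta^k=p^k-r^k$, and ignore the finitely many values $\Delta=\Delta^k$. If $\Delta>\Delta^k$, then $p\ge p^k$ and $r\le r^k$. If $\Delta<\Delta^k$, both inequalities are reversed.

*The term $V$.* Every menu has $V\le0$, since $C\ge0$ and $u$ is non-increasing in $\theta_2$. Under the stack, a type on the vertical segment gets positive surplus from at most one firm on each slice. Hence $U=U_1+U_2$ there. It follows that $C=0$ and that $u$ is constant on the segment, so $V=0$.

*The term $D$.* Every menu has $q_1+q_2\le1$ and $rq_2-t_2\le U_2(r)$, and the weights $\nu$ and $w$ are nonnegative. Under the stack, a type on the diagonal buys the slices with $\Delta^k<\Delta$ from firm 1 and all other slices from firm 2. The slices bought from firm 2 have $r^k\le r$, and the rest have $r^k\ge r$. Both bounds are therefore attained.

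*The term $-\mu\bar u'$.* We have $\bar u=u(\bar\theta+\Delta,\bar\theta)$ for $\Delta<0$ and $\bar u=u(\bar\theta,\bar\theta-\Delta)$ for $\Delta>0$. Thus $0\le\bar u'\le1$ in the first case and $0\le\bar u'\le\hat q_2(\bar\theta-\Delta)$ in the second. On the first leg, $\mu\ge0$ and the stack attains the lower bound, because firm 1 sells nothing. On the last leg, $\mu\le0$ and the stack attains the upper bound, because firm 1 sells the whole unit. On the middle leg, $\mu=0$. ∎

The proof shows the role of each condition. Condition (S2) orders the curves, (S1) signs the boundary term, and (S3) makes the shadow value $\nu$ of the agent's capacity nonnegative.

Given the other hypotheses, (S3) is automatic if both elasticities $e_i(\theta)=-\theta f_i'(\theta)/f_i(\theta)$ are non-decreasing. Indeed,
$$\sigma-g(z)=\sigma+2-e_1(p+z)-\frac{z}{r+z}\,e_2(r+z)$$
is nonnegative while $e_2\le0$ and non-increasing afterwards. So $\nu$ first rises and then falls, with $\nu(0)\ge0$ and, by (3), $\nu(L)=\beta+Lw(L)\ge0$.

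### 3.3 Equilibrium Analysis

To obtain many equilibria we need elasticities that oscillate, so we verify the conditions directly on a class of densities. Let
$$\eta=\frac1{8\bar\theta^2},\qquad \underline p=\frac{\sqrt{\bar\theta}}{20},\qquad \bar p=3\sqrt{\bar\theta\ln\bar\theta}.$$

**Definition 3.2.** A density is **near-Pareto** if it is weakly density-regular and satisfies $\tfrac12<\theta^2f(\theta)<2$ and $\psi(\theta)<\eta f(\theta)$ on $[1,\bar\theta]$.

**Lemma 3.1.** *For all sufficiently large $\bar\theta$ and all near-Pareto $f_1,f_2$:*

*(a) Condition (S1) holds for every $r\in[1,\bar\theta/3]$, with $B(r)<\bar p$. If also $r\le\underline p$, then $B(r)>\underline p$.*

*(b) The substitution conditions hold on every compact interval $I\subset[1,\bar\theta/3]$ with $B(\max I)\ge1$.*

By Theorem 3.2 and Lemma 3.1, any finitely many price equilibria in $[1,\bar\theta/3]^2$ can be stacked into an equilibrium. It remains to produce many of them.

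For $f=\theta^{-2}$, the two firms' first-order conditions differ only by a small term caused by the truncation at $\bar\theta$. We add small bumps to $\psi$ just above $\theta=1$ so that this difference changes sign repeatedly. Each sign change yields an equilibrium with one price near $1$ and the other above $\underline p$. Strict sign changes survive perturbations, which gives the open set. Appendix A contains the details.

## 4 Exhausted Demand

Let $H$ be the distribution function of $\Delta=\theta_1-\theta_2$, and let $h$ be its density. Ho's Proposition 4.3 excludes splitting with finite menus when $\varphi(\Delta)=\Delta h(\Delta)+2H(\Delta)$ is strictly monotone. His Proposition 4.4 excludes it with tariffs when the derivative of $(1-2H)/h$ differs from one almost everywhere.

The first condition never holds in the model of Section 2. Indeed, $\varphi(-\bar\theta)=0$ and $\varphi(\bar\theta)=2$, while for small $e>0$
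$$\varphi(-\bar\theta+e)=-\bar\theta f_1(0)f_2(\bar\theta)\,e+o(e)<0.$$
Theorem 3.1 therefore does not contradict the proposition as stated. It shows that its hypothesis cannot be replaced by density-regularity.

Both propositions are derived after replacing $q_1+q_2\le1$ by $q_1+q_2=1$. This replacement changes the game, since types with low valuations would otherwise buy nothing. We now study the changed game.

In the **exhausted-demand game**, the agent must choose contracts with $q_1+q_2=1$, and firm $i$ has a constant marginal cost $\kappa_i\ge0$. Every menu contains $(0,0)$ and a contract for the full unit. The common strategy space may be any one of the following:

- all such compact menus;
- all such menus with at most a given number of contracts;
- all continuous, almost everywhere twice differentiable tariffs $t_i:[0,1]\to\mathbb R_{\ge0}$ with $t_i(0)=0$.

Valuations may be correlated and need not have densities.

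**Theorem 4.1.** *Suppose that $\theta_1-\theta_2$ is bounded and atomless. In every pure equilibrium of the exhausted-demand game, the agent splits with probability zero.*

The proof first shows that every slice of demand must be priced as in a price equilibrium. When demand is exhausted, the ratio of the firms' shares in such an equilibrium equals the ratio of their margins. On later slices, firm 1 has a weakly higher margin and firm 2 a weakly lower one, yet firm 1 serves weakly fewer types. The shares must therefore be the same on all contested slices. Appendix B gives the argument.

Atoms must be excluded. If $\theta_1=\theta_2$ and costs are equal, pricing every quantity at cost is an equilibrium in which the agent is willing to split.

## 5 Concluding Remarks

The two theorems mark the limits of the case against demand splitting in duopoly. When the agent must buy a full unit, essentially no restriction on the distribution is needed. When she can walk away, independence, symmetry, density-regularity and Myerson-regularity together do not suffice, and they place no bound on the number of active contracts.

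Our examples require a wide support, and the open set that we construct may be small. We also do not characterize all equilibria of the non-exclusive game. Whether log-concavity excludes splitting in that game remains open, as does the case of three or more firms.

## References

Anton, J., and Yao, D. (1989). Split awards, procurement, and innovation. *RAND Journal of Economics*, 20.

Babaioff, M., Grofman, Y., Lucier, B., and Saxena, R. (2026). On competing sellers with substitutable goods. arXiv:2611.06595.

Calzolari, G., and Denicolò, V. (2013). Competition with exclusive contracts and market-share discounts. *American Economic Review*, 103.

Chen, Y., and Riordan, M. (2008). Price-increasing competition. *RAND Journal of Economics*, 39.

Gonczarowski, Y., Immorlica, N., Li, Y., and Lucier, B. (2021). Revenue maximization for buyers with costly participation. arXiv:2103.03980.

Haghpanah, N., and Hartline, J. (2021). When is pure bundling optimal? *Review of Economic Studies*, 88.

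Ho, Y.-T. (2026). Screening under competition. arXiv:2606.22720.

Hoernig, S., and Valletti, T. (2011). When two-part tariffs are not enough: Mixing with nonlinear pricing. *B.E. Journal of Theoretical Economics*, 11.

Lucier, B., and Saxena, R. (2025). Approximately optimal mechanism design for competing sellers. arXiv:2505.19453.

McAfee, R. P., and McMillan, J. (1988). Multidimensional incentive compatibility and mechanism design. *Journal of Economic Theory*, 46.

Perloff, J., and Salop, S. (1985). Equilibrium with product differentiation. *Review of Economic Studies*, 52.

Rochet, J.-C., and Choné, P. (1998). Ironing, sweeping, and multidimensional screening. *Econometrica*, 66.

Wilson, R. (1979). Auctions of shares. *Quarterly Journal of Economics*, 93.

Wilson, R. (1993). *Nonlinear Pricing*. Oxford University Press.

## A Omitted Proofs of Section 3

### A.1 Proof of Lemma 3.1

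Take $\bar\theta$ large enough that $3\le\underline p<\bar p<\bar\theta/3$. Let $\Psi_1(y)=\int_y^{\bar\theta}\psi_1$, so that $S_1(y)-yf_1(y)=\Psi_1(y)-\bar\theta f_1(\bar\theta)$. With $c=(\theta_2-r)_+$ and $p<\bar\theta$, equation (1) becomes
$$m(p,r)=\mathbb E\Big[\big(\Psi_1(p+c)-\bar\theta f_1(\bar\theta)+cf_1(p+c)\big)\mathbf 1\{p+c<\bar\theta\}\Big]. \tag{7}$$

The function $m$ is continuous, and it is continuously differentiable where $p\ne r$. There, with $f_1$ evaluated at $p+c$ and $f_2$ at $r+c$,
$$-m_p=F_2(r)\psi_1(p)+\int_0^L(2f_1+pf_1')f_2\,dc-\beta,$$
$$-m_r=\beta-\int_0^L(f_1+pf_1')f_2\,dc=\beta+Lw(L)+\int_0^Lgw\,dc. \tag{8}$$
The last equality uses $(f_1+pf_1')f_2=-(cw)'-gw$. Near-Pareto densities decrease on $[1,\bar\theta]$, so $w$ is decreasing when $p,r\ge1$.

**Part (a).** Let $r\in[1,\bar\theta/3]$. By (4),
$$-m_p\ge\int_0^L\frac{2c}{p+c}\,w\,dc-\beta.$$
If $p<r$, then $\beta=0$ and the right side is positive. If $r<p\le\bar\theta/3$, then $L\ge2p$, and the integral exceeds $(L-p)w(L)\ge\beta$. Hence $m(\cdot,r)$ is strictly decreasing on $[0,\bar\theta/3]$. Also $m(0,r)>0$.

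Now let $\bar p\le p<\bar\theta$. We have $\Psi_1(p+c)\le\eta$, $\bar\theta f_1(\bar\theta)>1/(2\bar\theta)$ and $f_1(p+c)\le2/\bar p^2$. Moreover,
$$\mathbb E[c\mid p+c<\bar\theta]\le\mathbb E[c]\le\int_1^{\bar\theta}S_2\le2\ln\bar\theta.$$
The conditional mean of the integrand in (7) is therefore at most
$$\eta-\frac1{2\bar\theta}+\frac4{9\bar\theta}<0.$$
This proves (S1) and $B(r)<\bar p$.

If $r\le\underline p$ and $p=\underline p$, then $w\ge1/(64\underline p^4)$ on $[0,\underline p]$. By (7),
$$m(\underline p,r)\ge-\frac2{\bar\theta}+\frac1{128\,\underline p^2}>0.$$

**Part (b).** Let $p,r\in[1,\bar\theta/3]$ with $p\ne r$. Define
$$W=\int_0^Lw,\qquad A=-m_p-m_r=F_2(r)\psi_1(p)+W,\qquad \sigma=-m_r/A.$$
Since $m_p<0$, we have $\sigma<1$. The near-Pareto bounds give
$$g_0-2\eta\le g\le g_0,\qquad\text{where } g_0(z)=\frac{2z}{r+z}.$$

We first bound $\sigma$ from below. Since $\theta^2f_i$ is non-decreasing and $p,r\ge1$, we have $w(z)\ge w(0)(1+z)^{-4}$. Hence $W\ge w(0)/4$. Next,
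$$\psi_1(p)\le\frac{\eta\,w(0)}{f_2(r)}\le\frac{w(0)}4\le W,$$
so $A\le2W$. Also $\int_0^{1/8}w\le w(0)/8\le W/2$, so $\int_0^Lzw\,dz\ge W/16$. Using $g_0(z)\ge2z/\bar\theta$ in (8), we get
$$\sigma\ge\frac1{16\bar\theta}-\eta\ge6\eta.$$

In particular, $m_r<0$. For $r\in I$, this gives $m(1,r)\ge m(1,\max I)\ge0$, so the graph of $B$ over $I$ lies in $[1,\bar\theta/3]^2$. The function $B$ is continuous by (S1) and strictly decreasing by the signs of $m_p$ and $m_r$. Except at the at most one point where $B(r)=r$, the implicit function theorem gives $B'=-\sigma/(1-\sigma)$. Thus (S2) holds, and $\sigma=B'/(B'-1)$.

It remains to prove (S3). By (2) and (8),
$$\nu(L)=\sigma A-\int_0^Lgw=\beta+Lw(L)>0.$$
Fix $c\in(0,L]$. If $g_0(c)\ge\sigma+2\eta$, then $g\ge\sigma$ on $[c,L]$, and so $\nu(c)\ge\nu(L)>0$.

Otherwise $g_0(c)<\tfrac43\sigma<\tfrac43$. Since $w$ is decreasing, the $w$-weighted mean of $z$ on $[0,c]$ is at most $c/2$. Since $g_0$ is increasing and concave, Jensen's inequality bounds the $w$-weighted mean of $g$ on $[0,c]$ by
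$$g_0(c/2)=\frac{2g_0(c)}{4-g_0(c)}<\sigma.$$
Hence $\nu(c)\ge0$. Finally, $\nu(0)\ge0$ by (2). ∎

### A.2 Proof of Theorem 3.1

Let $\gamma=\varepsilon/4$, and take $\bar\theta$ sufficiently large given $K$ and $\varepsilon$.

**Step 1: A family of densities.** Let $\psi$ be continuous on $[1,\bar\theta]$, with $0\le\psi\le\eta/10$, and let it vanish outside $(1,1+\gamma)$. Define
$$f(\theta)=\theta^{-2}\Big(1-\int_\theta^{\bar\theta}s\,\psi(s)\,ds\Big),\qquad 1\le\theta\le\bar\theta.$$
Then $2f+\theta f'=\psi<\eta f$ and $1-\eta\le\theta^2f\le1$. The mass left for $[0,1]$ lies between $1/\bar\theta$ and $1/\bar\theta+\eta$. On $[1,\bar\theta]$ we also have $S-\theta f=\Psi-1/\bar\theta<0$.

We extend $f$ to $[0,1]$ as follows. On a short interval $[1-\tau,1]$, let the elasticity $-\theta f'/f$ rise continuously from $0$ to $2$. Choose $\tau$ so small that this interval uses less than the remaining mass and $S<\theta f$ holds on it. On $[0,1-\tau]$, take a positive, non-decreasing $C^1$ continuation that carries the rest of the mass.

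The resulting density is near-Pareto. It is also Myerson-regular, which requires $2f+(S/f)f'>0$. This is clear where $f'\ge0$. Where $f'<0$ we have $S/f<\theta$, so the expression exceeds $2f+\theta f'\ge0$.

**Step 2: The equilibrium condition.** Let both firms have density $f$. For $a\in[1,1+\gamma]$, put
$$b=B(a)\in(\underline p,\bar p),\qquad d=b-a,\qquad \Gamma(a)=m(a,b).$$
By Lemma 3.1(a), $(a,b)$ is a price equilibrium if $\Gamma(a)=0$. By (1), $B(a)$ and $\Gamma(a)$ depend only on the restriction of $\psi$ to $[a,\bar\theta]$, and they do so continuously.

We subtract $m(b,a)=0$ from $m(a,b)$ using (7). The term $\int_0^Lc\,f(a+c)f(b+c)\,dc$ is common to both and cancels. The indicator in (7) is always one for $m(a,b)$, and it is $\mathbf 1\{\theta_2<\bar\theta-d\}$ for $m(b,a)$. Since $\Psi$ vanishes above $2$, we obtain
$$\Gamma(a)=\mathbb E\,\Psi\big(a+(\theta_2-b)_+\big)-\frac{S(\bar\theta-d)}{\bar\theta}=\int_a^2\psi(s)F(s+d)\,ds-\frac{d}{\bar\theta^2(\bar\theta-d)}. \tag{9}$$

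The ratio $F(s+d)/d$ decreases in $d$, because $f$ decreases on $[1,\bar\theta]$. By Lemma 3.1(b), $d$ is strictly decreasing in $a$. Dividing (9) by $d$ therefore gives the following fact:

> $(\ast)$ On any interval where $\psi=0$, the ratio $\Gamma(a)/d$ is strictly increasing in $a$.

**Step 3: Creating sign changes.** Let $z_j=1+\gamma(1-j/2K)$ for $j=0,\dots,2K$. Let $\psi$ be a triangular bump of height $h_j\in[0,\eta/10]$ on $[z_{2j+1},z_{2j}]$ for $j=0,\dots,K-1$, and zero elsewhere. We choose the heights in order so that $\Gamma$ is negative at even grid points and positive at odd ones. A later height does not affect $\Gamma$ at earlier grid points.

By (9), $\Gamma(z_0)<0$. Suppose that $\Gamma(z_{2j})<0$. If $h_j=0$, then $\Gamma(z_{2j+1})<0$ by $(\ast)$. If $h_j=\eta/10$, then (9) and $F(s+d)\ge1/2$ give
$$\Gamma(z_{2j+1})\ge\frac{\eta\gamma}{80K}-\frac{2\bar p}{\bar\theta^3}>0,$$
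because $\bar p=o(\bar\theta)$.

Let $h^*$ be the largest height at which $\Gamma(z_{2j+1})=0$. At $h^*$, fact $(\ast)$ gives $\Gamma(z_{2j+2})<0$. Any $h_j$ slightly above $h^*$ therefore gives $\Gamma(z_{2j+1})>0>\Gamma(z_{2j+2})$. This completes the induction. Fix the resulting density $f$.

**Step 4: The open set.** Under $f$, the interval $(1+\gamma,\underline p)$ has probability $1/(1+\gamma)-1/\underline p>1-\varepsilon/2$.

Let $\mathcal O$ consist of the pairs of density-regular densities in a small open $C^1$-ball around $(f,f)$. If the ball is small enough, every pair in $\mathcal O$ has the following properties.

- Both densities are near-Pareto and Myerson-regular.
- Both give the interval $(1+\gamma,\underline p)$ probability above $1-\varepsilon/2$.
- The functions $m_1(a,B_2(a))$ and $m_2(a,B_1(a))$ have the same signs as $\Gamma$ at all grid points.

The last property holds because $m_i$, and hence its unique zero $B_i$, depends continuously on the densities. The set $\mathcal O$ is open. It contains the identical pair with density $(1-\tau')f+\tau'/\bar\theta$ for all small $\tau'>0$.

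**Step 5: The equilibria.** Fix a pair in $\mathcal O$. The intermediate value theorem gives at least $K$ price equilibria in which firm 1 charges a price in $(1,1+\gamma)$ and firm 2 a price in $(\underline p,\bar p)$. It gives at least $K$ more with the roles exchanged. Select $K$ of each kind.

By Lemma 3.1(b), each firm satisfies the substitution conditions on the interval spanned by its rival's prices. In particular, the $2K$ price pairs are ordered as Definition 2.1 requires. Theorem 3.2, applied to each firm, shows that their stack is an equilibrium for any positive sizes.

Firm 1's $j$-th contract is chosen when $\theta_2$ is below all of firm 2's prices and $\theta_1\in(p^j,p^{j+1})$, where $p^{2K+1}=\bar\theta$. So every contract is active, and the same holds for firm 2. This proves part 1.

If both valuations lie in $(1+\gamma,\underline p)$, the agent buys the first $K$ slices from firm 1 and the last $K$ from firm 2. This event has probability above $1-\varepsilon$, which proves part 2.

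For part 3, let $f_1=f_2$, and select the second group of equilibria as the mirror image of the first. With equal sizes, the two menus then coincide. A symmetric price equilibrium must satisfy $0<p<\bar\theta$ and $m(p,p)=0$. By (1),
$$\frac{d}{dp}\,m(p,p)=-F_1(p)\psi_1(p)-\int_p^{\bar\theta}f_1^2<0.$$
By Lemma 3.1(a), the unique zero lies in $(\underline p,\bar p)$ and is an equilibrium. At this price the agent buys with probability at most $2S_1(\underline p)\le4/\underline p<\varepsilon$. ∎

## B Omitted Proof of Section 4

### B.1 Proof of Theorem 4.1

Fix an equilibrium, and let $\underline\Delta$ and $\overline\Delta$ be the endpoints of the support of $\Delta$. Let $T_i(q)$ be firm $i$'s lowest transfer for quantity $q$, with $T_i(q)=\infty$ if $q$ is not offered. Put $T(x)=T_1(x)+T_2(1-x)$.

These functions are lower semicontinuous. Their convex envelopes $\hat T_1,\hat T_2,\hat T$ are continuous on $[0,1]$. Each envelope agrees with the original function at every point that is not interior to an interval on which the envelope is affine. Using right derivatives, define
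$$p(s)=\hat T_1'(s),\qquad r(s)=\hat T_2'(1-s),\qquad d(s)=\hat T'(s).$$
The functions $p$ and $d$ are non-decreasing, $r$ is non-increasing, and $p,r\ge0$.

Type $\Delta$ chooses firm 1's quantity $x$ to maximize $\Delta x-T(x)$. For all but countably many $\Delta$, her choice is unique, equals the length of $\{s:d(s)<\Delta\}$, and satisfies $T(x)=\hat T(x)$. Hence $s\mapsto H(d(s))$ is the distribution function of $x$.

**Step 1: Each slice is priced optimally.** At a chosen quantity $x$,
$$T_1(x)=\hat T(x)-T_2(1-x)\le\hat T(x)-\hat T_2(1-x)=\int_0^x(d+r)\,ds. \tag{10}$$
Therefore firm 1's profit is at most
$$\int_0^1(d+r-\kappa_1)\big(1-H(d)\big)\,ds\le\int_0^1\max_e\,(e+r(s)-\kappa_1)\big(1-H(e)\big)\,ds. \tag{11}$$

We claim that firm 1 can attain the right side of (11). Let $e^*(r)$ be a maximizer. When the maximum is zero, choose $e^*(r)=\kappa_1-r$, which is then at least $\overline\Delta$. In all cases $e^*(r)+r\ge0$.

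A maximizer with $H(e)<1$ is the largest point in its level set of $H$. Comparing the optimality inequalities at two values of $r$ shows that $H(e^*(r))$ is non-increasing. It follows that $e^*$ is non-increasing, so $e^*(r(s))$ is non-decreasing in $s$.

Let firm 1 charge
$$\tilde T_1(x)=\int_0^x\big[e^*(r(s))+r(s)\big]\,ds$$
for every $x$ such that firm 2 offers $1-x$. This deviation lies in the strategy space. It is compact and has no more contracts than firm 2's menu. As a tariff, it is the sum of a continuous convex function and a continuous concave function, and hence is twice differentiable almost everywhere.

Up to a constant, the agent now maximizes
$$\int_0^x\big[\Delta-e^*(r(s))\big]\,ds-\big(T_2-\hat T_2\big)(1-x).$$
For all but countably many $\Delta$, the integral has a unique maximizer. That maximizer is not interior to an interval on which $r$ is constant, so the nonnegative second term vanishes there. The agent therefore chooses it, and firm 1 earns the right side of (11).

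In equilibrium, (11) must hold with equality, and so must (10) almost surely. The symmetric argument applies to firm 2. We draw two conclusions.

(i) For almost every $s$, the value $e=d(s)$ maximizes both $(e+r(s)-\kappa_1)(1-H(e))$ and $(p(s)-e-\kappa_2)H(e)$.

(ii) The continuous function
$$Z(x)=\hat T(x)-\hat T_1(x)-\hat T_2(1-x)=\int_0^x(d-p+r)\,ds$$
vanishes on the support $X$ of the chosen quantity. It also vanishes at $0$ and $1$.

**Step 2: Shares are proportional to margins.** All statements about $s$ below hold almost everywhere. Let
$$\ell_1=d+r-\kappa_1,\qquad \ell_2=p-d-\kappa_2.$$
By (i) and the continuity of $H$, we have $\ell_1>0$ whenever $H(d)<1$, and $\ell_2>0$ whenever $H(d)>0$.

Suppose that $0<H(d)<1$. For $z$ near zero, the two optimality conditions in (i) give
$$1=\big(1-H(d+z)\big)+H(d+z)\le\frac{\ell_1\big(1-H(d)\big)}{\ell_1+z}+\frac{\ell_2H(d)}{\ell_2-z},$$
with equality at $z=0$. The derivative of the right side must vanish at $z=0$, so
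$$H(d)=\frac{\ell_2}{\ell_1+\ell_2}. \tag{12}$$

**Step 3: At most two quantities are chosen.** Let $x'=\min X$ and $x''=\max X$. On $(x',x'')$ we have $0<H(d)<1$. We claim that $d=p-r$ on this interval.

At almost every point of $X$, the claim follows from $Z'=0$. Now consider a component of $(x',x'')\setminus X$. On it $H(d)$ is constant, and hence so is $d$, by the level-set property in Step 1. Then $\ell_1$ is non-increasing and $\ell_2$ is non-decreasing. By (12) their ratio is constant, so both are constant. Thus $Z$ is affine on the component. It vanishes at both ends, which proves the claim.

Consequently, $\ell_1=p-\kappa_1$ is non-decreasing and $\ell_2=r-\kappa_2$ is non-increasing on $(x',x'')$. By (12), $H(d(s))$ is non-increasing there. Being a distribution function, it must be constant. Hence $x\in\{x',x''\}$ almost surely.

**Step 4: These quantities are zero or one.** Suppose that $0<x'<1$. For $s<x'$ we have $H(d)=0$, so firm 1's optimality gives $d=\underline\Delta$. Firm 2's optimality then gives $\ell_2\le0$, since otherwise a slightly larger $e$ would earn a positive profit. For $s>x'$ we have $H(d)>0$, so $\ell_2>0$.

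Since $Z(0)=Z(x')=Z(1)=0$, it follows that
$$\int_0^{x'}(r-\kappa_2)\,ds=\int_0^{x'}\ell_2\,ds\le0<\int_{x'}^1\ell_2\,ds=\int_{x'}^1(r-\kappa_2)\,ds.$$
This is impossible, because $r$ is non-increasing. Thus $x'\in\{0,1\}$. Exchanging the roles of the firms gives $x''\in\{0,1\}$, so the agent splits with probability zero. ∎
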